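\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Xb}{\overline X}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1\textwidth}}

\title{Cross-Calibrated Confidence Fields from Scalar Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song's cross-calibrated ellipsoid covers the mean of a sub-Gaussian random
element of a Hilbert space, with widths controlled by the ridge effective
dimension. We give a short proof of the coverage theorem and its width bound,
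using only the Chernoff and Bernstein inequalities for real random variables.
The inner product of the two fold errors bounds itself, so the vector and trace
concentration steps in the original coverage proof can be deleted. The pilot
covariance is controlled by a dimension-free union bound for quadratic forms,
which follows from the parallelogram identity. The hypotheses are unchanged,
the constants become explicit, and the ellipsoid becomes smaller.
\end{abstract}

\section{Introduction}

How much concentration of measure is needed to show that the distance between
two half-sample means bounds the error of the full-sample mean? Let
$X_1,\ldots,X_n$ be independent copies of a Hilbert-valued feature $X$ with
mean $\mu$, divided into equal folds $A$ and $B$. Let $M_A$ be the
ridge-regularized sample covariance of fold $A$. The main theorem of Song
\cite[Theorem~2.8]{song} gives a statistic $\widehat U$ such that
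\begin{equation}\label{eq:intro}
 \Pr\bigl\{|\langle\mu-\Xb,h\rangle|\le
 \{\langle h,M_Ah\rangle\,\widehat U\}^{1/2}\text{ for every }h\bigr\}
 \ge1-\alpha,
\end{equation}
and \cite[Corollary~2.9]{song} bounds $\widehat U$ in terms of the ridge
effective dimension. When $\langle\mu,h\rangle$ is the risk change caused by an
update $h$, the event in \eqref{eq:intro} protects an update chosen from the
same data.

We show that one-dimensional tail bounds suffice. Put $b=\mu-\Xb_A$ and
$\xi=\Xb_B-\mu$, and measure lengths and angles in the metric $M_A^{-1}$. The
sum $b+\xi$ is observed, and $b-\xi$ is twice the error of $\Xb$. Given fold
$A$, a scalar Chernoff bound yields $-\langle b,\xi\rangle\le w\|b\|$ with $w$
of order $n^{-1/2}$. The original proof removes the unknown $\|b\|$ through
$\|b\|\le\|b+\xi\|+\|\xi\|$. It must then bound $\|\xi\|$ by an unknown trace
and estimate that trace. However, the Chernoff event already gives
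\[
 \|b\|^2=\langle b,b+\xi\rangle-\langle b,\xi\rangle
 \le\|b\|\,(\|b+\xi\|+w),
\]
and so $\|b\|\le\|b+\xi\|+w$.

\subsection*{Contributions}

Theorem~\ref{thm:main} and Corollary~\ref{cor:width} contain
\cite[Theorem~2.8 and Corollary~2.9]{song}. They hold in every separable
Hilbert space, both for the constants constructed in \cite{song} and for
explicit ones. No result of \cite{song} is used in the proofs.

The observation above gives Proposition~\ref{prop:conditional}, a conditional
ellipsoid with no trace term. The same proposition covers Gaussian and bounded
features, for which \cite{song} gives separate proofs.

What remains is to compare $M_A$ with its population counterpart. We prove this
comparison rather than quote it. Lemma~\ref{lem:union} turns a tail bound for a
random quadratic form in each fixed direction into a bound in all directions at
once. Applied to the sample covariance, it completes the proof of coverage.
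Applied to the difference of the fold means, it gives the main term of the
width.

\subsection*{Related work}

The construction, the cross-term identity and the conditional Chernoff step are
due to Song \cite{song}, whose proof is the only earlier one known to us.
Table~\ref{tab:steps} compares the two arguments.

\begin{table}[htbp]
\caption{Ingredients of the coverage and width bounds. Lemma numbers in the
middle column refer to \cite{song}.}
\label{tab:steps}
\centering\footnotesize
\smallskip
\begin{tabular}{@{}L{.26}L{.39}L{.27}@{}}
\toprule
Quantity & Song \cite{song} & Present proof\\
\midrule
Cross term $\langle b,\xi\rangle$ & Scalar Chernoff bound & The same\\
\addlinespace
Evaluation error $\|\xi\|$ & Hsu--Kakade--Zhang inequality \cite{hkz}, extended
to Hilbert space (Lemma~S.2.4) & Not needed\\
\addlinespace
Confidence bound for the unknown trace & Concentration of squared norms and
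recentering (Lemmas~S.2.4, S.2.6) & Not needed\\
\addlinespace
Pilot covariance & Koltchinskii--Lounici theorem \cite{kl}, with \cite{hkz} for
the centering (Lemma~S.2.9) & Lemma~\ref{lem:union} and a scalar variance bound\\
\addlinespace
Size of the radius & Lemmas~S.2.4 and S.2.6 again & Lemma~\ref{lem:union} and
Jensen's inequality\\
\addlinespace
Failure probability (coverage; with width) & $4e^{-t}$; $6e^{-t}$ &
$2e^{-t}$; $4e^{-t}$\\
\bottomrule
\end{tabular}
\end{table}

Confidence sets that condition on one part of the sample appear in Robins and
van der Vaart \cite{rv} and in Takatsu and Kuchibhotla \cite{tk}. Kim and
Ramdas \cite{kr} invert a studentized inner product of the two fold errors to
obtain asymptotic confidence sets for a mean in any dimension.
Proposition~\ref{prop:conditional} can be read as enclosing a set of this type
in an ellipsoid centered at $\Xb$.

The covariance inequality in Proposition~\ref{prop:cov} is known up to
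constants. Koltchinskii and Lounici \cite[Theorem~9]{kl} proved the underlying
bound by generic chaining, and there are two shorter finite-dimensional proofs
close to ours. Zhivotovskiy \cite[Theorem~1]{zh}, following Audibert and Catoni
\cite{ac} and Oliveira \cite{ol}, uses entropy duality with a pair of truncated
Gaussian posteriors. Our choice of Gaussian variance, and the restriction to a
set of measure at least one half, are taken from that proof. Bahmani
\cite[Lemma~1 and Theorem~3]{ba} tests the quadratic form in a Gaussian
direction and applies Tonelli's theorem and Markov's inequality, as we do. That
argument continues with Lata{\l}a's moment inequality, higher moments of
Gaussian norms, and an anti-concentration bound obtained by coupling.

Lemma~\ref{lem:union} looks only at the Gaussian measure of the set of bad
directions. It assumes neither moments nor a sum of independent terms, so it
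applies directly to the sample-centered covariance and to a squared mean.
Recovering a value at an arbitrary point from values at randomly shifted points
is the self-correction device of Blum, Luby and Rubinfeld \cite{blr}. The cost
of the shift is bounded by the usual $\chi^2$ change of measure.

\section{Confidence Fields for Linear Functionals}
\label{sec:linear}

Let $\HH$ be a real separable Hilbert space, and let $X,X_1,\ldots,X_n$ be
i.i.d.\ in $\HH$ with $\E\|X\|^2<\infty$, mean $\mu$ and covariance $\Sigma$.
Take $n=2N$ with $N\ge2$, and fix a partition into a pilot fold $A$ and an
evaluation fold $B$, both of size $N$. All results extend, by conditioning, to
a partition drawn independently of the data. Write $\Xb_A,\Xb_B,\Xb$ for the
fold and full-sample means, and $\widehat\Sigma_A,\widehat\Sigma_B$ for the
sample-centered fold covariances with divisor $N-1$. Put
$\|u\|_G^2=\langle u,Gu\rangle$ and, for $\lambda>0$,
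\[
 M_\lambda=\Sigma+\lambda I,\quad M_A=\widehat\Sigma_A+\lambda I,\quad
 d=\tr(\Sigma M_\lambda^{-1}),\quad
 \widehat T=\tfrac14\|\Xb_B-\Xb_A\|_{M_A^{-1}}^2 .
\]

\subsection{Pilot-conditional ellipsoids}

\begin{proposition}[Conditional ellipsoid without a trace]
\label{prop:conditional}
Let $\Gamma$ be a bounded positive operator such that
$\E\exp\langle u,X-\mu\rangle\le\exp(\|u\|_\Gamma^2/2)$ for all $u\in\HH$. Let
$\nu\ge0$ and $t>0$. Given a pilot sample with $\Gamma\preceq\nu M_A$, with
conditional probability at least $1-e^{-t}$,
\[
 \|\mu-\Xb\|_{M_A^{-1}}\le\widehat T^{1/2}+\sqrt{2\nu t/N}.
\]
\end{proposition}

The proof is in Section~\ref{supp:conditional}.

\begin{corollary}[Gaussian or bounded features]\label{cor:special}
Suppose that $X$ is Gaussian with $\|\Sigma\|_{\rm op}\le L$, or that
$\|X\|^2\le L$ almost surely. Let $\alpha\in(0,1)$ and $t=\log(1/\alpha)$.
Given the pilot sample, with probability at least $1-\alpha$,
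\begin{equation}\label{eq:special}
 \|\mu-\Xb\|_{M_A^{-1}}^2\le\widehat T
 +2\sqrt{\frac{2Lt\,\widehat T}{\lambda N}}+\frac{2Lt}{\lambda N}.
\end{equation}
\end{corollary}

\begin{proof}
Take $\Gamma=LI$ and $\nu=L/\lambda$, using Hoeffding's lemma
\cite[Lemma~2.2]{blm} in the bounded case.
\end{proof}

The squared radii in \cite[Corollaries~2.6 and~2.7]{song} are obtained from
\eqref{eq:special} by increasing $t$ and adding a nonnegative term, so both of
those ellipsoids follow.

\subsection{The sub-Gaussian field and its width}

Write $\|W\|_{\psi_2}=\inf\{c>0:\E e^{W^2/c^2}\le2\}$. The hypothesis of
\cite{song} is that, for a known $\kappa\ge1$,
\begin{equation}\label{eq:sg}
 \|\langle u,X-\mu\rangle\|_{\psi_2}\le\kappa\|u\|_\Sigma,\qquad u\in\HH.
\end{equation}
Let $K$ be any constant such that
\begin{equation}\label{eq:K}
 \E\exp\langle u,X-\mu\rangle\le\exp(K\|u\|_\Sigma^2),\qquad u\in\HH.
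\end{equation}
By Lemma~\ref{lem:scalar}, one may take $K=\kappa^2$. For $t\ge1$, Song's
sample-size conditions and squared radius are expressed through
\begin{gather*}
 \varepsilon(t)=C_{\rm tr}\Bigl(\sqrt{\frac tN}+\frac tN+\frac1N\Bigr),\qquad
 \vartheta(t)=C_{\rm cov}\Bigl(\sqrt{\frac{d+t}{N-1}}+\frac{d+t}{N-1}\Bigr),\\
 \overline r=\frac{\tr(\widehat\Sigma_BM_A^{-1})+2C_{\rm tr}t/N}
 {1-\varepsilon(t)},\qquad
 \widehat U=\widehat T+C_{\rm cr}\biggl[\sqrt{\frac{2t\,\widehat T}N}
 +\frac{\sqrt{2\overline rt}+2t}N\biggr].
\end{gather*}
The constant $C_{\rm cov}$ is specified in \cite{song} by the following
property.

\begin{proposition}[Pilot covariance]\label{prop:cov}
Under \eqref{eq:sg}, with $C_{\rm cov}=180\kappa^2$,
\begin{equation}\label{eq:cov}
 \Pr\bigl\{\|M_\lambda^{-1/2}(\widehat\Sigma_A-\Sigma)
 M_\lambda^{-1/2}\|_{\rm op}>\vartheta(t)\bigr\}\le e^{-t},\qquad t\ge1.
\end{equation}
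\end{proposition}

From now on we allow any constants such that
\begin{equation}\label{eq:constants}
 C_{\rm tr}\ge1,\qquad C_{\rm cr}\ge\max\{1,4\sqrt K,4K\},\qquad
 C_{\rm cov}\text{ satisfies \eqref{eq:cov}}.
\end{equation}
One choice is $(C_{\rm tr},C_{\rm cr},C_{\rm cov})=(1,4\kappa^2,180\kappa^2)$.
The constants built in \cite[Section~S.2]{song} also qualify. They are at least
one, and they obey $C_{\rm tr}\ge2K$ and
$C_{\rm cr}\ge2\sqrt K\max\{2,\sqrt{2C_{\rm tr}}\}$ for the exponential-moment
constant $K$ used there.

\begin{theorem}[One-split confidence field]\label{thm:main}
Assume \eqref{eq:sg} and \eqref{eq:constants}. Let $\alpha\in(0,1)$, $c_1\ge4$
and $t=\log(c_1/\alpha)$, and suppose that $\varepsilon(t)<1$ and
$\vartheta(t)\le1/2$. With probability at least $1-2e^{-t}\ge1-\alpha/2$,
\begin{equation}\label{eq:main}
 \|\mu-\Xb\|_{M_A^{-1}}^2
 \le\Bigl(\widehat T^{1/2}+4\sqrt{Kt/n}\Bigr)^2\le\widehat U,
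\end{equation}
and hence $|\langle\mu-\Xb,h\rangle|\le\|h\|_{M_A}\widehat U^{1/2}$ for all
$h\in\HH$.
\end{theorem}

With $K=\kappa^2$, the middle expression in \eqref{eq:main} is observable and
can be reported in place of $\widehat U$. Its validity does not require
$\varepsilon(t)<1$.

\begin{corollary}[Effective-dimension width]\label{cor:width}
In Theorem~\ref{thm:main}, suppose also that $\varepsilon(t)\le1/2$, and put
$C_{\rm or}=320\kappa^2C_{\rm cr}$. With probability at least
$1-4e^{-t}\ge1-\alpha$, inequality \eqref{eq:main} holds together with
\[
 M_A\preceq\tfrac32M_\lambda,\qquad
 \widehat U\le C_{\rm or}\frac{d+t}n,\qquad
 |\langle\mu-\Xb,h\rangle|\le C_{\rm or}\|h\|_{M_\lambda}\sqrt{\frac{d+t}n}
 \quad(h\in\HH).
\]
\end{corollary}

Proposition~\ref{prop:cov}, Theorem~\ref{thm:main} and
Corollary~\ref{cor:width} are proved in Section~\ref{supp:main}.

\section{Nonlinear Extension}
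\label{sec:nonlinear}

For completeness we derive the extension to piecewise-smooth losses,
\cite[Theorem~3.3]{song}. The simplification lies in its linear term. The other
two terms are treated by Song's argument, and nothing in
Section~\ref{sec:linear} depends on them.

Let $Z_1,\ldots,Z_n$ be i.i.d.\ with law $P$ and empirical measure $P_n$, and
let $X_i=X(Z_i)$. Let $\mathcal D$ be a set of Euclidean vectors of norm at
most $\rho$. Suppose that the loss increments have a measurable decomposition
$\delta_v=\langle X,a(v)\rangle+C_v+R_v$, where $0\in\mathcal D$, $C_0=0$ and,
almost surely for all $v,v'\in\mathcal D$,
\[
 |C_v-C_{v'}|\le\|Y(v-v')\|,\quad\|Y\|_{\rm HS}\le K_C,\qquad
 |R_v|\le\rho^{m+1}\Lambda,\quad0\le\Lambda\le K_R.
\]
Here $Y=Y(z)$ is a measurable matrix with $q$ rows and $\Lambda=\Lambda(z)$ is
a measurable scalar. In \cite[Theorem~3.3]{song}, the first term is the
order-$m$ Taylor term of a smooth branch, $R_v$ is its remainder, and $C_v$ is
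what is left. The bound on $R_v$ follows there from Taylor's theorem, and the
bounds on $C_v$, $Y$ and $\Lambda$ are assumed.

Fix $\eta,\lambda_C>0$. Put $k_q=\min\{q,2\}$ and
$V_F=N^{-1}\sum_{i\in F}Y(Z_i)^\top Y(Z_i)$, $G_F=V_F+\lambda_CI$ for
$F\in\{A,B\}$. Define
\begin{align*}
 \Phi(v)&=\frac\eta2\bigl(\|v\|_{G_A}^2+\|v\|_{G_B}^2\bigr)
 +\frac{k_q}{\eta n}\tr\bigl(V_BG_A^{-1}+V_AG_B^{-1}\bigr),\\
 \beta&=\frac{2\rho K_C+\eta\rho^2K_C^2}n+\frac{2k_q}{\eta n^2}
 \Bigl(\frac{K_C^2}{\lambda_C}+\frac{K_C^4}{\lambda_C^2}\Bigr).
\end{align*}

\begin{corollary}[Assembled field]\label{cor:nonlinear}
Let $\alpha_J,\alpha_C,\alpha_R\in(0,1)$. Suppose that Theorem~\ref{thm:main}
or Corollary~\ref{cor:special} applies to $X$ at level $\alpha_J$, and let
$\widehat U_J$ be at least the resulting squared radius. With probability at
least $1-\alpha_J-\alpha_C-\alpha_R$, for all $v\in\mathcal D$,
\begin{align*}
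 |P\delta_v-P_n\{\langle X,a(v)\rangle+C_v\}|
 \le{}&\|a(v)\|_{M_A}\widehat U_J^{1/2}
 +\Bigl\{\Phi(v)+\beta\sqrt{\tfrac n2\log\tfrac2{\alpha_C}}\Bigr\}\\
 &+\rho^{m+1}\Bigl\{P_n\Lambda
 +K_R\sqrt{\tfrac1{2n}\log\tfrac1{\alpha_R}}\Bigr\}.
\end{align*}
If all $C_v$, or all $R_v$, vanish on a common set of probability one, the
corresponding hypotheses, summand and failure probability are omitted.
\end{corollary}

The proof is in Section~\ref{supp:nonlinear}.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\numberwithin{equation}{section}

\section*{Guide to the Supplement}

\begin{center}\small
\begin{tabular}{@{}L{.36}L{.58}@{}}
\toprule
Result & Location and method\\
\midrule
Proposition~\ref{prop:conditional} & Section~\ref{supp:conditional}: the
self-bounding cross term.\\
Proposition~\ref{prop:cov}, Theorem~\ref{thm:main}, Corollary~\ref{cor:width} &
Section~\ref{supp:main}: a union bound for quadratic forms, applied to scalar
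means and variances.\\
Corollary~\ref{cor:nonlinear} & Section~\ref{supp:nonlinear}: contraction and
bounded differences.\\
\bottomrule
\end{tabular}
\end{center}

\section{The self-bounding cross term}
\label{supp:conditional}

\begin{proof}[Proof of Proposition~\ref{prop:conditional}]
Condition on the pilot sample. Write
$\langle x,y\rangle_*=\langle x,M_A^{-1}y\rangle$, with norm $\|\cdot\|_*$, and
put
\[
 b=\mu-\Xb_A,\qquad\xi=\Xb_B-\mu,\qquad w=\sqrt{2\nu t/N}.
\]
The vector $u=-M_A^{-1}b$ is fixed, and
$\|u\|_\Gamma^2\le\nu\|u\|_{M_A}^2=\nu\|b\|_*^2$. By independence,
$\E e^{\theta\langle u,\xi\rangle}\le\exp\{\theta^2\nu\|b\|_*^2/(2N)\}$ for all
real $\theta$. Chernoff's bound gives, with probability at least $1-e^{-t}$,
\[
 -\langle b,\xi\rangle_*=\langle u,\xi\rangle\le w\|b\|_* .
\]
On this event
$\|b\|_*^2=\langle b,b+\xi\rangle_*-\langle b,\xi\rangle_*
\le\|b\|_*(\|b+\xi\|_*+w)$, so $\|b\|_*\le\|b+\xi\|_*+w$. Therefore
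\[
 \|b-\xi\|_*^2=\|b+\xi\|_*^2-4\langle b,\xi\rangle_*
 \le\|b+\xi\|_*^2+4w(\|b+\xi\|_*+w)=(\|b+\xi\|_*+2w)^2 .
\]
Since $b-\xi=2(\mu-\Xb)$ and $\|b+\xi\|_*=2\widehat T^{1/2}$, this is the
claim.
\end{proof}

\section{From fixed directions to coverage and width}
\label{supp:main}

Let $(e_j)$ be an orthonormal basis of $\HH$ with $\Sigma e_j=\sigma_je_j$, and
put $\tau_j=\sigma_j/(\sigma_j+\lambda)$. Then $0\le\tau_j\le1$ and
$\sum_j\tau_j=d$.

\subsection{A union bound for quadratic forms}

\begin{lemma}[Dimension-free union bound]\label{lem:union}
Let $Q(v)=\langle v,Gv\rangle$, where $G$ is a random bounded self-adjoint
operator and $Q$ is jointly measurable. Let $x,p\ge0$, and suppose that
\[
 \Pr\{|Q(v)|>x\|v\|_\Sigma^2\}\le p\qquad\text{for each }v\in\HH.
\]
Then, with probability at least $1-36e^{2d}p$, one has
$|Q(u)|\le3x\|u\|_{M_\lambda}^2$ for all $u\in\HH$.
\end{lemma}

\begin{proof}
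By continuity of $Q$, the failure event is the increasing union of the failure
events on $\operatorname{span}(e_1,\ldots,e_J)$. It suffices to treat one such
subspace. In the basis $e_j/\sqrt{\sigma_j+\lambda}$, the norm
$\|v\|_{M_\lambda}$ is the Euclidean norm $|v|$ on $\mathbb R^J$, and
$\|v\|_\Sigma^2=\sum_{j\le J}\tau_jv_j^2$. We use $d$ only as an upper bound on
$\sum_j\tau_j$, so the case $d=0$ follows from $d>0$ by taking a limit.

Let $\gamma=N(0,I_J/(2d))$. By Markov's inequality,
\begin{equation}\label{eq:half}
 \gamma\{g:\|g\|_\Sigma^2>1\}\le\tfrac12 .
\end{equation}
The translate of $\gamma$ by $u$ has density $g\mapsto\exp(2d\,u^\top g-d|u|^2)$
with respect to $\gamma$, and this density has $L^2(\gamma)$ norm $e^{d|u|^2}$.
By Cauchy--Schwarz, for every Borel set $\mathcal F$,
\begin{equation}\label{eq:shift}
 \gamma\{g:g+u\in\mathcal F\}\le e^d\,\gamma(\mathcal F)^{1/2},\qquad|u|\le1.
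\end{equation}

Let $\mathcal F=\{v:|Q(v)|>x\|v\|_\Sigma^2\}$ be the random set of bad
directions. Fubini's theorem gives $\E\gamma(\mathcal F)\le p$. Hence
$\gamma(\mathcal F)<e^{-2d}/36$ with probability at least $1-36e^{2d}p$. Fix
such an outcome and any $u$ with $|u|=1$. By \eqref{eq:shift}, each of the three
conditions $g\in\mathcal F$, $g+u\in\mathcal F$ and $g-u\in\mathcal F$ has
$\gamma$-measure less than $1/6$. By \eqref{eq:half}, some $g$ with
$\|g\|_\Sigma\le1$ satisfies none of them. For this $g$, the parallelogram
identity gives
\begin{align*}
 2|Q(u)|&=|Q(g+u)+Q(g-u)-2Q(g)|\\
 &\le x\bigl(\|g+u\|_\Sigma^2+\|g-u\|_\Sigma^2+2\|g\|_\Sigma^2\bigr)
 =x\bigl(2\|u\|_\Sigma^2+4\|g\|_\Sigma^2\bigr)\le6x.\qedhere
\end{align*}
\end{proof}

\subsection{Scalar bounds and coverage}

The next lemma is standard, and we include the proof to fix the constants. It
uses Bernstein's inequality \cite[Theorem~2.10]{blm} in the following form. If
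$\zeta_1,\ldots,\zeta_N$ are independent real variables with
$\E|\zeta_i|^k\le k!\,c^k$ for all integers $k\ge2$, then their average is
within $c(2\sqrt{s/N}+s/N)$ of its mean with probability at least $1-2e^{-s}$.

\begin{lemma}[Scalar mean and variance]\label{lem:scalar}
Let $W_1,\ldots,W_N$, $N\ge2$, be independent with mean zero, variance one and
$\E e^{W_i^2/\kappa^2}\le2$, where $\kappa\ge1$. Let $\overline W$ and $S^2$ be
their sample mean and unbiased sample variance. Then
$\E e^{\theta W_i}\le e^{\kappa^2\theta^2}$ for all real $\theta$ and, for
$s\ge1$,
\begin{align}
 \Pr\{\overline W^2>4\kappa^2s/N\}&\le2e^{-s},\label{eq:mean}\\
 \Pr\{|S^2-1|>\kappa^2(4\sqrt{s/N}+10s/N)\}&\le4e^{-s}.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
If $\kappa|\theta|\le1$, then $e^y\le y+e^{y^2}$ and Jensen's inequality give
$\E e^{\theta W_i}\le2^{\kappa^2\theta^2}$. Otherwise,
$2\theta W_i\le\kappa^2\theta^2+W_i^2/\kappa^2$ gives
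$\E e^{\theta W_i}\le\sqrt2\,e^{\kappa^2\theta^2/2}\le e^{\kappa^2\theta^2}$.
Chernoff's bound now yields \eqref{eq:mean}.

Since $1+y^k/k!\le e^y$ for $y\ge0$, we have $\E W_i^{2k}\le k!\,\kappa^{2k}$.
In the identity
\[
 S^2-1=\frac N{N-1}\Bigl\{\Bigl(\frac1N\sum_iW_i^2-1\Bigr)
 -\Bigl(\overline W^2-\frac1N\Bigr)\Bigr\},
\]
the first parenthesis is at most $\kappa^2(2\sqrt{s/N}+s/N)$ in absolute value
by Bernstein's inequality, and the second is at most $4\kappa^2s/N$ in absolute
value by \eqref{eq:mean}. Each bound fails with probability at most $2e^{-s}$.
As $N/(N-1)\le2$, this proves \eqref{eq:var}.
\end{proof}

Under \eqref{eq:sg}, the lemma applies to
$W_i=\pm\langle v,X_i-\mu\rangle/\|v\|_\Sigma$ with any fixed signs. If
$\|v\|_\Sigma=0$, then $\langle v,X_i-\mu\rangle=0$ almost surely, and the
fixed-direction bounds used below hold trivially. For $t\ge1$ we take
\begin{equation}\label{eq:s}
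 s=2d+t+5,\qquad\text{so that}\qquad s\le6(d+t),\qquad
 36e^{2d}\cdot4e^{-s}\le e^{-t}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
By \eqref{eq:var}, Lemma~\ref{lem:union} applies to
$Q(v)=\langle v,(\widehat\Sigma_A-\Sigma)v\rangle$ with
$x=\kappa^2(4\sqrt{s/N}+10s/N)$ and $p=4e^{-s}$. By \eqref{eq:s}, the failure
probability is at most $e^{-t}$, and $3x\le\vartheta(t)$ when
$C_{\rm cov}=180\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $t>\log4>1$. By \eqref{eq:cov} and $\vartheta(t)\le1/2$, with probability
at least $1-e^{-t}$ the pilot sample satisfies
\begin{equation}\label{eq:pilot}
 \tfrac12M_\lambda\preceq M_A\preceq\tfrac32M_\lambda .
\end{equation}
Then $\Sigma\preceq2M_A$, so Proposition~\ref{prop:conditional} applies with
$\Gamma=2K\Sigma$ and $\nu=4K$. It gives the first inequality in
\eqref{eq:main} outside a further event of probability at most $e^{-t}$. The
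second inequality follows from \eqref{eq:constants}, because
\[
 \Bigl(\widehat T^{1/2}+4\sqrt{Kt/n}\Bigr)^2
 =\widehat T+4\sqrt K\sqrt{\frac{2t\,\widehat T}N}+4K\,\frac{2t}N .
\]
The bound for all $h$ is the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Width}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
The vector $D=(\Xb_B-\Xb_A)/2$ is the average of the $n$ independent terms
$\pm(X_i-\mu)$. By \eqref{eq:mean} with $n$ in place of $N$,
Lemma~\ref{lem:union} applies to $Q(v)=\langle v,D\rangle^2$ with
$x=4\kappa^2s/n$ and $p=2e^{-s}$. By \eqref{eq:s}, with probability at least
$1-e^{-t}$,
\begin{equation}\label{eq:D}
 \|D\|_{M_\lambda^{-1}}^2\le3x\le72\kappa^2(d+t)/n .
\end{equation}

The trace term of $\widehat U$ needs only a crude upper bound. If $d>0$, then
almost surely
\[
 \frac{\|X-\mu\|_{M_\lambda^{-1}}^2}{\kappa^2d}
 =\sum_{j:\sigma_j>0}\frac{\tau_j}d\,
 \frac{\langle e_j,X-\mu\rangle^2}{\kappa^2\sigma_j}.
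\]
The weights $\tau_j/d$ sum to one. By convexity and \eqref{eq:sg}, the
exponential of this variable has mean at most $2$. Independence and Markov's
inequality give, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:trace}
 \tr(\widehat\Sigma_BM_\lambda^{-1})
 \le\frac1{N-1}\sum_{i\in B}\|X_i-\mu\|_{M_\lambda^{-1}}^2
 \le\kappa^2d\,\frac{N\log2+t}{N-1}\le4\kappa^2d .
\end{equation}
The first step holds because $\Xb_B$ minimizes the sum of squared distances.
The last uses $t\le N$, which follows from $\varepsilon(t)\le1/2$. If $d=0$,
all terms in \eqref{eq:trace} vanish.

With probability at least $1-4e^{-t}$, the bounds \eqref{eq:main},
\eqref{eq:pilot}, \eqref{eq:D} and \eqref{eq:trace} all hold. Then
$M_A^{-1}\preceq2M_\lambda^{-1}$. Together with
$C_{\rm tr}t/N\le\varepsilon(t)\le1/2$, this gives
$\widehat T\le144\kappa^2(d+t)/n$ and $\overline r\le16\kappa^2d+2$. Applying
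$\sqrt{2yz}\le y+z/2$ to both square roots in $\widehat U$, we obtain
\[
 \widehat U\le C_{\rm cr}\Bigl(2\widehat T+\frac{\overline r+3t}N\Bigr)
 \le320\kappa^2C_{\rm cr}\,\frac{d+t}n .
\]
The directional bound follows from \eqref{eq:main}, \eqref{eq:pilot} and
$(3C_{\rm or}/2)^{1/2}\le C_{\rm or}$.
\end{proof}

\section{Crossing and remainder terms}
\label{supp:nonlinear}

This section follows \cite[Section~S.4]{song} and uses two published
inequalities. The first is contraction with an offset. Suppose that
$|\psi_i(v)-\psi_i(v')|\le\|\phi_i(v)-\phi_i(v')\|$ on a countable set, where
$\psi_i$ is real and $\phi_i$ takes values in $\mathbb R^q$. Then, for every
real function $f$,
\[
 \E\sup_v\Bigl\{f(v)+\sum_i\epsilon_i\psi_i(v)\Bigr\}
 \le\E\sup_v\Bigl\{f(v)+\sqrt{k_q}\sum_i
 \langle\boldsymbol\epsilon_i,\phi_i(v)\rangle\Bigr\},
\]
where the $\epsilon_i$ and the coordinates of the $\boldsymbol\epsilon_i$ are
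independent random signs. This is \cite[Lemma~5]{mz} for $q=1$, and
\cite[Lemma~7]{ma}, applied to each $i$ in turn, for $q\ge2$. The second is the
bounded-differences inequality \cite[Theorem~6.2]{blm}. If a function of $n$
independent variables changes by at most $\beta$ when one variable is replaced,
then it exceeds its mean by more than $\beta\sqrt{nt/2}$ with probability at
most $e^{-t}$.

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
The linear term is covered by Section~\ref{sec:linear}. For the remainder, use
$|PR_v|\le\rho^{m+1}P\Lambda$ and apply bounded differences to
$(P-P_n)\Lambda$, whose increments are at most $K_R/n$.

For the crossing term, continuity lets us take suprema over a countable dense
subset of $\mathcal D$. Condition on fold $A$, let $P_B$ be the empirical
measure of fold $B$, and put
$\zeta=N^{-1}\sum_{i\in B}Y(Z_i)^\top\boldsymbol\epsilon_i$. Symmetrization,
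contraction and completion of the square give
\begin{align*}
 \E\sup_v\bigl\{\pm(P-P_B)C_v-\eta\|v\|_{G_A}^2\bigr\}
 &\le\E\sup_v\Bigl\{\frac2N\sum_{i\in B}\epsilon_iC_v(Z_i)
 -\eta\|v\|_{G_A}^2\Bigr\}\\
 &\le\frac{k_q}\eta\,\E\|\zeta\|_{G_A^{-1}}^2
 =\frac{k_q}{\eta N}\,\E\tr(V_BG_A^{-1}).
\end{align*}
Averaging this with the same bound for exchanged folds shows that
$H_\pm=\sup_v\{\pm(P-P_n)C_v-\Phi(v)\}$ has nonpositive mean.

Replacing one observation changes $P_nC_v$ by at most $2\rho K_C/n$, and the
quadratic part of $\Phi$ by at most $\eta\rho^2K_C^2/n$. If that observation is
in $A$, then $\tr(V_AG_B^{-1})$ changes by at most $K_C^2/(N\lambda_C)$. By the
identity $G^{-1}-G'^{-1}=G^{-1}(G'-G)G'^{-1}$, the trace $\tr(V_BG_A^{-1})$
changes by at most $K_C^4/(N\lambda_C^2)$. The case of fold $B$ is symmetric.
Thus $H_\pm$ changes by at most $\beta$. Apply bounded differences to $H_+$ and
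$H_-$ with $t=\log(2/\alpha_C)$, and take a union bound over the three
components.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ac}
J.-Y. Audibert and O. Catoni (2011).
Robust linear least squares regression.
\emph{Ann. Statist.} \textbf{39}, 2766--2794.

\bibitem{ba}
S. Bahmani (2025).
Variational tail bounds for norms of random vectors and matrices.
arXiv:2503.17300, version of June 2026.

\bibitem{blr}
M. Blum, M. Luby and R. Rubinfeld (1993).
Self-testing/correcting with applications to numerical problems.
\emph{J. Comput. System Sci.} \textbf{47}, 549--595.

\bibitem{blm}
S. Boucheron, G. Lugosi and P. Massart (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem{hkz}
D. Hsu, S. M. Kakade and T. Zhang (2012).
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electron. Commun. Probab.} \textbf{17}, no.~52.

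\bibitem{kr}
I. Kim and A. Ramdas (2024).
Dimension-agnostic inference using cross U-statistics.
\emph{Bernoulli} \textbf{30}, 683--711.

\bibitem{kl}
V. Koltchinskii and K. Lounici (2017).
Concentration inequalities and moment bounds for sample covariance operators.
\emph{Bernoulli} \textbf{23}, 110--133.

\bibitem{ma}
A. Maurer (2016).
A vector-contraction inequality for Rademacher complexities.
In \emph{Algorithmic Learning Theory}, 3--17. Springer.

\bibitem{mz}
R. Meir and T. Zhang (2003).
Generalization error bounds for Bayesian mixture algorithms.
\emph{J. Mach. Learn. Res.} \textbf{4}, 839--860.

\bibitem{ol}
R. I. Oliveira (2016).
The lower tail of random quadratic forms with applications to ordinary least
squares.
\emph{Probab. Theory Related Fields} \textbf{166}, 1175--1194.

\bibitem{rv}
J. Robins and A. van der Vaart (2006).
Adaptive nonparametric confidence sets.
\emph{Ann. Statist.} \textbf{34}, 229--253.

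\bibitem{song}
M. Song (2026).
Cross-calibrated confidence fields for local risk updates.
arXiv preprint, June 2026.

\bibitem{tk}
K. Takatsu and A. K. Kuchibhotla (2025).
Honest inference for stochastic optimization.
arXiv:2501.07772.

\bibitem{zh}
N. Zhivotovskiy (2024).
Dimension-free bounds for sums of independent matrices and simple tensors via
the variational principle.
\emph{Electron. J. Probab.} \textbf{29}, no.~13, 1--28.

\end{thebibliography}

\end{document}
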